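\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}

\def\d{\partial}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\title{{\bf A Short Proof of Uniform Quasi-stationary Convergence
for Colliding Stacks Diffusions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Champagnat, Schott and Villemonais
on uniformly elliptic diffusions with H\"older coefficients in a bounded
polytope $\{x\in\R_+^d:\langle x,v_j\rangle<1,\ 1\le j\le r\}$,
$v_j\in\R_+^d$, normally reflected on the coordinate faces and absorbed on
the others: conditioned on survival, the process converges to its unique
quasi-stationary distribution exponentially fast in total variation,
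uniformly in the initial law. One application of Dynkin's formula shows
that the survival probabilities at times $1$ and $2$ are comparable. The
theorem then follows from an occupation time bound and classical interior
parabolic theory.
\end{abstract}

\section{Introduction}

When several stacks grow and shrink in a common memory, the system stops as
soon as the memory is full. The analysis of this deadlock goes back to
Knuth~\cite{Knu} and Flajolet~\cite{Fla}, and diffusion models were studied
in~\cite{CDS}. Champagnat, Schott and Villemonais~\cite[Theorem~4.3]{CSV}
described the state of such a diffusion before deadlock. In a bounded
polytope, with uniformly elliptic H\"older coefficients, its conditional
law converges exponentially fast to a quasi-stationary distribution (QSD),
uniformly in the initial law. The aim of this paper is to give a simpler
proof of their theorem.

The difficulty is the uniformity: the process may start arbitrarily close
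to a corner where absorbing and reflecting faces meet. General results such
as~\cite[Theorem~2.16]{BCOV}, or~\cite[Theorem~1]{CDN} for mixed boundary
conditions in smooth domains, have a prefactor which depends on the initial
law. The only proof of the uniform statement known to us is that
of~\cite{CSV}. It unfolds the process across the reflecting faces and
checks the four assumptions of the non-linear Lyapunov criterion
of~\cite{CV3}, using a boundary estimate from~\cite{CCV}. That criterion
rests on a non-linear differential inequality, on exponential moments of
hitting times, and finally on Condition~(A) of~\cite{CV}.

We use none of these results. Our proof is built on the inequality
\begin{equation}
  \label{eq:key}
  \PP_x(2<\tau_\d)\ge c\,\PP_x(1<\tau_\d)\quad\text{for all }x,
\end{equation}
where $\tau_\d$ is the deadlock time. It follows from Dynkin's formula for
the single function $e^{At}\rho^n-t^n\sqrt\rho$, where $\rho$ is a concave
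substitute for the distance to the absorbing boundary. Once~\eqref{eq:key}
is known, a thin neighborhood of the whole boundary can be neglected,
because the process spends little time there. No regularity of the
semigroup is needed near any face. The only results we quote are the
solvability of the Dirichlet problem in a smooth interior cylinder and the
interior Harnack inequality.

Several ideas come from earlier work. Symmetrizing the constraints, and
using a large and a small power of the same function, are taken
from~\cite{CSV,CV3}; regularized distances are a classical tool~\cite{Lie}.
The two estimates~\eqref{eq:A1} and~\eqref{eq:A2} below are a form of
Condition~(A), and the contraction argument that follows them is a variant
of that of~\cite{CV}. An inequality like~\eqref{eq:key} appears in the
proof of~\cite[Lemma~3.4]{CCV}, as a consequence of a conditional return
estimate; we argue in the opposite direction. Its intuitive reason, namely
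that remaining in a thin boundary layer is much less likely than leaving it
inwards, underlies the work of Bass and Burdzy~\cite{BB}. For purely
absorbing boundaries, related comparisons are given by boundary Harnack
inequalities~\cite{FSY}.

The model is described in Section~\ref{sec:model}. Section~\ref{sec:QSD}
gives a general criterion for uniform convergence to a QSD. The theorem is
stated and proved in Section~\ref{sec:main}, and Section~\ref{sec:ccl}
gathers some final comments.

\section{Description of the model}
\label{sec:model}

We consider $d$ stacks sharing $r$ resources. Given
$v_1,\ldots,v_r\in\R_+^d$, the state space and the deadlock set are
$$
E=\{x\in\R_+^d:\ \langle x,v_j\rangle<1,\ \forall j=1,\ldots,r\},
\qquad \d=\overline E\setminus E .
$$
We write $D$ for the interior of $E$ in $\R^d$.

We assume that $E$ is bounded, which means that each stack uses at least
one resource. This assumption is implicit in the statement
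of~\cite[Theorem~4.3]{CSV} and is used in its proof. It cannot be dropped.
Indeed, for reflected Brownian motion with $d=2$, $r=1$ and $v_1=(1,0)$,
the second coordinate is independent of the absorption time under each
$\PP_x$, and the probability that it lies in $[0,R]$ at time $t$ tends to
$0$ uniformly in $x$ as $t\to\infty$. Hence there is no QSD.

Let
$$
Lf=\sum_{i,k=1}^d a_{ik}\frac{\d^2f}{\d x_i\d x_k}
   +\sum_{i=1}^d b_i\frac{\d f}{\d x_i}.
$$
A diffusion with generator $L$, normally reflected on the faces $x_i=0$ and
absorbed at $\d$, is a strong Markov process $(X_t)_{t\ge0}$ with
continuous paths in $E\cup\d$, stopped at
$\tau_\d=\inf\{t\ge0:X_t\in\d\}$, such that
\begin{equation}
  \label{eq:mart}
  f(X_t)-\int_0^{t\wedge\tau_\d}Lf(X_s)\,ds
  \quad\text{is a $\PP_x$-martingale}
\end{equation}
for all $x\in E$ and all smooth $f$ which vanish near $\d$ and satisfy
$\d f/\d x_i=0$ on $\{x_i=0\}$ for each $i$. Property~\eqref{eq:mart}
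follows from the description of the generator in~\cite{CSV}, and also from
It\^o's formula for the reflected stochastic differential equation. As
in~\cite{CSV}, the process is given. We do not need uniqueness in law.

\section{Quasi-stationary distributions}
\label{sec:QSD}

For bounded measurable $f$ on $E$, we set
$$
P_tf(x)=\EE_x[f(X_t)\ind_{t<\tau_\d}],\qquad
u_t(x)=P_t\ind_E(x)=\PP_x(t<\tau_\d).
$$
Note that $u_{t+s}=P_su_t$ and that $u_t$ is non-increasing in $t$. A QSD
is a probability measure $\alpha$ on $E$ such that
$\PP_\alpha(X_t\in\cdot\mid t<\tau_\d)=\alpha$ for all $t\ge0$. We use the
norm $\|\mu\|_{TV}=\sup_{|f|\le1}|\mu(f)|$. The next result does not depend
on the form of $E$ or $L$.

\begin{prop}
  \label{prop:crit}
  Assume that there exist a measurable set $K\subset E$ and constants
  $c\in(0,1]$ and $H\ge1$ such that
  \begin{itemize}
  \item[(a)] $u_2\ge c\,u_1>0$ on $E$;
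  \item[(b)] $\int_0^1P_s\ind_{E\setminus K}\,ds\le c/2$ on $E$;
  \item[(c)] $P_1f(x)\le H\,P_tf(y)$ for all $x,y\in K$, $t\in[2,3]$ and
    bounded measurable $f\ge0$.
  \end{itemize}
  Then $X$ has a unique QSD $\alpha$ and, with $\theta=c/(2H)$, for all
  $t\ge0$ and all probability measures $\mu$ on $E$,
  \begin{equation}
    \label{eq:rate}
    \|\PP_\mu(X_t\in\cdot\mid t<\tau_\d)-\alpha\|_{TV}
    \le 2(1-\theta^2)^{\lfloor (t-1)/4\rfloor}.
  \end{equation}
\end{prop}

\begin{proof}
  Applying $P_{t-1}$ to (a) gives $u_{t+1}\ge c\,u_t$ for $t\ge1$. In
  particular, $u_t>0$ for all $t$.

  By (a) and (b),
  $$
  c\,u_1\le u_2\le\int_1^2u_s\,ds
  \le\int_1^2P_s\ind_K\,ds+\frac c2\,u_1 .
  $$
  Hence $\int_1^2P_s\ind_K\,ds\ge\frac c2u_1$, and $K$ is not empty. Fix
  $x_0\in K$ and set $\nu(f)=P_1f(x_0)$. For $f\ge0$ and $s\in[1,2]$, (c)
  gives $P_{4-s}f\ge H^{-1}\nu(f)\ind_K$, so
  \begin{equation}
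    \label{eq:A1}
    P_4f=\int_1^2P_sP_{4-s}f\,ds\ \ge\ \theta\,\nu(f)\,u_1 .
  \end{equation}
  In the same way, for $t\ge1$,
  $$
  c\,u_t\le u_{t+1}\le\int_0^1P_su_t\,ds
  \le\sup_Ku_t+\frac c2\,\|u_t\|_\infty .
  $$
  By (c) with $f=u_{t-1}$, we have
  $\sup_Ku_t\le Hu_{t+1}(x_0)=H\nu(u_t)$. Taking the supremum of the
  left-hand side above, we obtain
  \begin{equation}
    \label{eq:A2}
    \nu(u_t)\ge\theta\,\|u_t\|_\infty,\quad\forall t\ge1 .
  \end{equation}

  Now fix a measurable $f:E\to[0,1]$, and let $m_t$ and $M_t$ be the
  infimum and the supremum of $P_tf/u_t$ over $E$. The functions
  $g=P_tf-m_tu_t$ and $g'=M_tu_t-P_tf$ are nonnegative. So are $P_sg$ and
  $P_sg'$, hence the intervals $[m_t,M_t]$ are nested. Since
  $u_{t+4}\le\|u_t\|_\infty u_1$, applying~\eqref{eq:A1} to $g$ and $g'$
  and dividing by $u_{t+4}$ yields
  $$
  m_{t+4}-m_t\ge\frac{\theta\,\nu(g)}{\|u_t\|_\infty},\qquad
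  M_t-M_{t+4}\ge\frac{\theta\,\nu(g')}{\|u_t\|_\infty}.
  $$
  We add these inequalities. As $g+g'=(M_t-m_t)u_t$, \eqref{eq:A2} gives
  $$
  M_{t+4}-m_{t+4}\le(1-\theta^2)(M_t-m_t),\quad\forall t\ge1,
  $$
  and so $M_t-m_t\le(1-\theta^2)^{\lfloor(t-1)/4\rfloor}$ for all $t\ge0$.

  For all $\mu$ and all $s\ge t$, the conditional expectation
  $\mu(P_sf)/\mu(u_s)$ lies in $[m_t,M_t]$. The conditional laws are
  therefore Cauchy in total variation. Their limit $\alpha$ does not depend
  on $\mu$ and satisfies~\eqref{eq:rate}. It is a QSD because
  $$
  \frac{\alpha(P_sf)}{\alpha(u_s)}
  =\lim_{t\to\infty}\frac{\mu(P_{t+s}f)}{\mu(u_{t+s})}=\alpha(f).
  $$
  Uniqueness follows by taking for $\mu$ any QSD in~\eqref{eq:rate}.
\end{proof}

\section{Main result}
\label{sec:main}

\begin{thm}[{\cite[Theorem~4.3]{CSV}}]
  \label{thm:main}
  Let $v_1,\ldots,v_r\in\R_+^d$ be such that $E$ is bounded, and let $X$ be
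  as in Section~\ref{sec:model}. Suppose that $a$ is symmetric and
  uniformly elliptic, and that $a$ and $b$ are H\"older continuous on
  $E\cup\d$. Then $X$ has a unique QSD $\alpha$, and for some
  $C,\gamma>0$,
  $$
  \|\PP_\mu(X_t\in\cdot\mid t<\tau_\d)-\alpha\|_{TV}\le Ce^{-\gamma t}
  $$
  for all $t\ge0$ and all probability measures $\mu$ on $E$.
\end{thm}

We shall use two classical facts. Let $G$ be a connected open set with
smooth boundary such that $\overline G\subset D$, and let
$\Sigma=(\{0\}\times\overline G)\cup([0,4]\times\d G)$.
\begin{itemize}
\item \emph{Dirichlet problem} \cite[Chapter~3]{Fri}. Every continuous
  function on $\Sigma$ has a continuous extension $h$ to
  $[0,4]\times\overline G$ which is $C^{1,2}$ and solves $\d h/\d t=Lh$ in
  $(0,4)\times G$.
\item \emph{Interior Harnack inequality} \cite{KS}. For every compact
  $K\subset G$, there exists $H\ge1$ such that all nonnegative solutions
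  $h$ of this equation satisfy $h(1,x)\le H\,h(t,y)$ for $x,y\in K$ and
  $t\in[2,3]$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We construct the function $\rho$, and then check the three assumptions of
Proposition~\ref{prop:crit}. Let $\underline\lambda\in(0,1]$ be such that
$a\ge\underline\lambda I$ on $E$.

\medskip\noindent\emph{Step 1: a concave distance function.}
Let $W$ be the finite set of vectors $(\pm v_{j,1},\ldots,\pm v_{j,d})$,
$1\le j\le r$. On the convex open set
$E'=\{x\in\R^d:\langle w,x\rangle<1,\ \forall w\in W\}$, which contains
$E$, we define
$$
\rho(x)=\Big(\sum_{w\in W}\frac1{1-\langle w,x\rangle}\Big)^{-1}.
$$
This function is smooth and even in each coordinate. On $E$, we have
$0<\rho\le1-\max_j\langle x,v_j\rangle\le1$, so $\rho$ extends continuously
by $0$ on $\d$. The weights $p_w=\rho/(1-\langle w,x\rangle)$ are positive
with sum $1$, and differentiation gives, for $\xi\in\R^d$,
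$$
\nabla\rho=-\sum_wp_w^2\,w,\qquad
\frac\rho2\,\langle\xi,\nabla^2\rho\,\xi\rangle
=\Big(\sum_wp_w^2\langle w,\xi\rangle\Big)^2
 -\sum_wp_w^3\langle w,\xi\rangle^2 .
$$
Thus $\nabla\rho$ and $\rho\nabla^2\rho$ are bounded, and $\rho$ is concave
by the Cauchy--Schwarz inequality. It follows that
$-C_0\le\rho L\rho\le C_0\rho$ on $E$ for some constant $C_0$. Concavity
also gives $|\nabla\rho(x)|\,|x|\ge\rho(0)-\rho(x)$. Since $E$ is bounded,
there exists $\kappa>0$ such that
$\langle a\nabla\rho,\nabla\rho\rangle\ge\kappa$ on
$E\cap\{\rho\le\rho(0)/2\}$.

Fix an integer $n$ such that $(n-1)\kappa\ge C_0+1$. We use the formula
$$
L\rho^q=q\rho^{q-2}\big[(q-1)\langle a\nabla\rho,\nabla\rho\rangle
+\rho L\rho\big]
$$
with $q=n$ and $q=1/2$. On $E\cap\{\rho\le\rho(0)/2\}$, it gives
$L\rho^n\ge n\rho^{n-2}$ and
$-L\sqrt\rho\ge\frac12\rho^{-3/2}(\frac\kappa2-C_0\rho)$. Hence, for
$\delta>0$ small enough,
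\begin{equation}
  \label{eq:powers}
  L\rho^n\ge n\rho^{n-1}\quad\text{and}\quad
  -L\sqrt\rho\ge\frac{n+1}\rho\qquad\text{on }E\cap\{\rho\le\delta\}.
\end{equation}
Both $L\rho^n$ and $L\sqrt\rho$ are bounded on the compact set
$E\cap\{\rho\ge\delta\}$.

We also record Dynkin's formula in the form that we need. Let $F(t,x)$ be a
finite sum of products $\varphi(t)f(x)$, where $\varphi$ is smooth, and $f$
is smooth on $E'$, even in each coordinate and continuous on $E\cup\d$. Set
$\mathcal LF=\d F/\d t+LF$. If $\mathcal LF$ is bounded from below on
$[0,1]\times E$, then
\begin{equation}
  \label{eq:dynkin}
  \EE_xF(1\wedge\tau_\d,X_{1\wedge\tau_\d})
  \ge F(0,x)+\EE_x\int_0^{1\wedge\tau_\d}\mathcal LF(t,X_t)\,dt .
\end{equation}
Indeed, even functions satisfy the Neumann condition, so~\eqref{eq:mart}
applies to $\chi(\rho)f$ for any smooth $\chi$ vanishing near $0$. This
gives equality in~\eqref{eq:dynkin} with $\tau_\d$ replaced by
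$\inf\{t:\rho(X_t)\le\varepsilon\}$. We then let $\varepsilon\to0$, using
dominated convergence on the left and Fatou's lemma on the right.

\medskip\noindent\emph{Step 2: proof of (a).}
For a constant $A\ge0$, we set
$$
F(t,x)=e^{At}\rho(x)^n-t^n\sqrt{\rho(x)},
$$
so that
$$
\mathcal LF=e^{At}(A\rho^n+L\rho^n)-nt^{n-1}\sqrt\rho-t^nL\sqrt\rho .
$$
Considering the cases $t\le\rho$ and $t>\rho$, we see that
$t^{n-1}\le\rho^{n-1}+t^n/\rho$. Hence, where $\rho\le\delta$,
\eqref{eq:powers} gives
$$
\mathcal LF\ge n\rho^{n-1}-nt^{n-1}+(n+1)\frac{t^n}\rho
\ge\frac{t^n}\rho\ge t^n .
$$
Where $\rho\ge\delta$, we have $A\rho^n\ge A\delta^n$, while $L\rho^n$ and
$L\sqrt\rho$ are bounded. We can therefore fix $A$ so large that
$\mathcal LF\ge t^n$ on all of $[0,1]\times E$.

The function $F$ vanishes on $\d$, with $F(0,\cdot)=\rho^n$ and
$F(1,\cdot)\le e^A\rho^n$. So~\eqref{eq:dynkin} gives
$$
e^AP_1\rho^n\ \ge\ \rho^n+\int_0^1t^nu_t\,dt\ \ge\ \rho^n+\frac{u_1}{n+1}.
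$$
We use this inequality twice. First, since $\rho\le1$, it shows that
$0<\rho^n\le e^Au_1$. Second,
$$
u_1\le(n+1)e^AP_1\rho^n\le(n+1)e^{2A}P_1u_1=(n+1)e^{2A}u_2 .
$$
This is (a), with $c=e^{-2A}/(n+1)$.

\medskip\noindent\emph{Step 3: proof of (b).}
For $\varepsilon\in(0,1]$, we consider the compact subset
$K=\{x\in E:\rho(x)\ge\varepsilon,\ \min_ix_i\ge\varepsilon\}$ of $D$ and
the function
$$
g(x)=\sum_{i=1}^d\sqrt{x_i^2+\varepsilon^2}-\sqrt{\rho(x)} .
$$
By Step~1, $-L\sqrt\rho-1/\rho$ is bounded from below on $E$. Moreover,
$$
L\sqrt{x_i^2+\varepsilon^2}
=\frac{a_{ii}\,\varepsilon^2}{(x_i^2+\varepsilon^2)^{3/2}}
 +\frac{b_i\,x_i}{(x_i^2+\varepsilon^2)^{1/2}}
\ge\frac{\underline\lambda}{3\varepsilon}\ind_{x_i<\varepsilon}
 -\|b_i\|_\infty .
$$
Hence $Lg\ge\frac{\underline\lambda}{3\varepsilon}\ind_{E\setminus K}-C_1$
and $|g|\le C_1$ on $E$, where $C_1$ does not depend on $\varepsilon$.
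Applying~\eqref{eq:dynkin} to $g$, we get
$\int_0^1P_s\ind_{E\setminus K}\,ds\le9C_1\varepsilon/\underline\lambda$.
We fix $\varepsilon$ small enough for (b) to hold.

\medskip\noindent\emph{Step 4: proof of (c).}
Since $D$ is open and connected, we can choose $G$ as above with
$K\subset G$. Let $T$ be the exit time of $X$ from $G$. For $x\in G$ and
$t\in(0,4)$, let $\pi_{t,x}$ be the law of $(t-t\wedge T,X_{t\wedge T})$
under $\PP_x$, which is a probability measure on $\Sigma$. Up to time $T$,
$X$ is an It\^o process with generator $L$, by~\eqref{eq:mart}. So, by
It\^o's formula, the solution of the Dirichlet problem with continuous data
$\psi$ is $h(t,x)=\pi_{t,x}(\psi)$. Harnack's inequality for all continuous
$\psi\ge0$ then says that, as measures,
$$
\pi_{1,x}\le H\,\pi_{t,y},\quad\forall x,y\in K,\ t\in[2,3].
$$
The strong Markov property gives
$P_tf(x)=\int_\Sigma P_sf(z)\,\pi_{t,x}(ds,dz)$, and (c) follows.

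\medskip
Proposition~\ref{prop:crit} now proves the theorem, with
$\gamma=-\frac14\log(1-\theta^2)$.
\end{proof}

\section{Concluding remarks and further research aspects}
\label{sec:ccl}

Steps~1 to~3 use only the boundedness of the coefficients and the uniform
ellipticity of $a$. H\"older continuity enters in Step~4 alone, on a
compact subset of $D$.

Working directly with $X$ also avoids a difficulty in the unfolding used
in~\cite{CSV}. If $Y$ has the evenly extended diffusion matrix, the
covariation of $|Y^i|$ and $|Y^k|$ carries the factor
$\mathrm{sign}(Y^iY^k)$. To recover $X$, one must thus extend $a_{ik}$ as
$\mathrm{sign}(y_iy_k)\,a_{ik}(|y_1|,\ldots,|y_d|)$, which is in general
discontinuous when $a$ is not diagonal.

Diffusion versions of the banker algorithm, with additional reflecting
faces $x_i=m_i$, are covered neither by~\cite[Theorem~4.3]{CSV} nor by our
proof. Proposition~\ref{prop:crit} remains available for them, and it would
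be interesting to find a function $\rho$ adapted to these faces.

\begin{thebibliography}{99}

\bibitem{BB} R.~F. Bass and K.~Burdzy. Lifetimes of conditioned diffusions.
\emph{Probab. Theory Related Fields}, 91:405--443, 1992.

\bibitem{BCOV} M.~Bena\"im, N.~Champagnat, W.~O\c{c}afrain and
D.~Villemonais. Degenerate processes killed at the boundary of a domain.
arXiv:2103.08534.

\bibitem{CDN} L.~Carillo, L.~Delande and B.~Nectoux. Entropic metastability
for drifted reflected Brownian motion: quasi-stationary distributions,
regularity, and the exit position distribution. arXiv:2610.26378.

\bibitem{CCV} N.~Champagnat, K.~A. Coulibaly-Pasquier and D.~Villemonais.
Criteria for exponential convergence to quasi-stationary distributions and
applications to multi-dimensional diffusions. arXiv:1603.07909.

\bibitem{CSV} N.~Champagnat, R.~Schott and D.~Villemonais. Probabilistic
non-asymptotic analysis of distributed algorithms. arXiv:1802.02644, 2018.
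A later version is entitled \emph{Analysis of distributed systems via
quasi-stationary distributions}; our comments refer to the 2018 text.

\bibitem{CV} N.~Champagnat and D.~Villemonais. Exponential convergence to
quasi-stationary distribution and $Q$-process. \emph{Probab. Theory Related
Fields}, 164:243--283, 2016.

\bibitem{CV3} N.~Champagnat and D.~Villemonais. Lyapunov criteria for
uniform convergence of conditional distributions of absorbed Markov
processes. arXiv:1704.01928.

\bibitem{CDS} F.~Comets, F.~Delarue and R.~Schott. Distributed algorithms
in an ergodic Markovian environment. \emph{Random Structures Algorithms},
30:131--167, 2007.

\bibitem{FSY} E.~B. Fabes, M.~V. Safonov and Y.~Yuan. Behavior near the
boundary of positive solutions of second order parabolic equations.~II.
\emph{Trans. Amer. Math. Soc.}, 351:4947--4961, 1999.

\bibitem{Fla} P.~Flajolet. The evolution of two stacks in bounded space and
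random walks in a triangle. In \emph{Mathematical Foundations of Computer
Science}, Lecture Notes in Comput. Sci. 233, pages 325--340. Springer, 1986.

\bibitem{Fri} A.~Friedman. \emph{Partial Differential Equations of
Parabolic Type}. Prentice-Hall, 1964.

\bibitem{Knu} D.~E. Knuth. \emph{The Art of Computer Programming}, Vol.~1.
Addison-Wesley, 1968.

\bibitem{KS} N.~V. Krylov and M.~V. Safonov. A certain property of
solutions of parabolic equations with measurable coefficients.
\emph{Math. USSR Izvestija}, 16:151--164, 1981.

\bibitem{Lie} G.~M. Lieberman. Regularized distance and its applications.
\emph{Pacific J. Math.}, 117:329--352, 1985.

\end{thebibliography}

\end{document}
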